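\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbf{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Volume of a Metric Ball in Unitary Group:\\ An Expansion to All Orders, Uniform in the Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packing and covering bounds for unitary codes are reciprocals of ball volumes, so they require volume estimates with small relative error. The error-function formula of Wei, Pitaval, Corander and Tirkkonen for a Frobenius ball of radius $r$ in $U(n)$ has a small absolute error. We obtain a single expansion in powers of $n^{-2/3}$ that gives the volume with relative error smaller than any prescribed power of $1/n$, uniformly over all radii $0<r\le2\sqrt n$. Its leading term contains the Tracy--Widom distribution at $(2/n)^{1/3}(r^2-n)$, and every correction is a bounded function of this one variable. The error-function formula turns out to be asymptotically exact if and only if $(r^2-n)/n^{1/3}\to+\infty$. For $r^2/n$ in a compact subset of $(1,2)$, we find its exponentially small relative error, including the constant. When $n-r^2$ exceeds a large multiple of $n^{1/3}$, the volume is the Euclidean small-ball volume times $(1-r^2/n)^{-1/8}$ times an asymptotic series in $n^{-2}$. The Gilbert--Varshamov and Hamming bounds are thereby evaluated to all orders at every minimum distance.
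\end{abstract}

\begin{IEEEkeywords}
Coding-theoretic bounds, Painlev\'e equations, Tracy--Widom distribution, unitary group, volume of metric balls.
\end{IEEEkeywords}

\section{Introduction}
The size of a unitary code with a given minimum distance is governed by the Haar measure of a metric ball. This measure enters the Gilbert--Varshamov and Hamming bounds~\cite{Henkel,PWTH} and the diversity bounds for space-time codes~\cite{HR}. Wei, Pitaval, Corander and Tirkkonen~\cite{WPCT} derived, for a Frobenius ball of radius $r$ in $U(n)$, the approximation
\begin{equation}\label{eq:old}
\mu(B(r))\approx\mu_0(r):=\tfrac12\erf(n)-\tfrac12\erf\left(n-\tfrac{r^2}{2}\right).
\end{equation}
It expresses the central limit theorem for the trace. Johansson~\cite{J97} proved that the absolute error in that theorem is $O(n^{-cn})$. Courteaut, Johansson and Lambert~\cite{CJL} determined it, in total variation, as $1/(n+1)!$ up to polynomial factors. A typical ball, however, has measure $\e^{-cn^2}$, and these results give no relative accuracy once $2n-r^2\gg\sqrt{n\ln n}$. Small-ball formulas~\cite{Henkel,PWTH} describe the limit $r\to0$. In between, the exponential order of the volume follows from the large deviation principle of Hiai and Petz~\cite{HP} and the free energy of the Gross--Witten--Wadia model~\cite{GW,Wadia,J98}.

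Much more is known about the partition function of that model, which is the Laplace transform of the trace. Its Tracy--Widom limit at the phase transition is due to Baik, Deift and Johansson~\cite{BDJ}. Baik and Jenkins~\cite{BJ} found the first correction, and Bornemann~\cite{Bor} expanded it to all orders when the scaling variable is bounded below. Expansions in the gapped phase go back to Goldschmidt~\cite{Gold}. See~\cite{AD} for a formal treatment through Painlev\'e equations and~\cite{BBD,CXZ} for rigorous asymptotics with constant terms. These works concern the transform and do not give the volume.

The main result of this paper, Theorem~\ref{th:main}, is that for every $k\ge0$
\[
\mu(B(r))=V_n(r)F(s)\exp\Big(\sum_{j=1}^k h^jG_j(s)+O(h^{k+1})\Big),\qquad h=\Big(\frac2n\Big)^{2/3},\quad s=\sqrt h\,(r^2-n),
\]
uniformly in $0<r\le2\sqrt n$. Here $V_n$ is given in closed form, $F$ is the Tracy--Widom distribution, and the $G_j$ are bounded. An expansion of this kind would normally hold only near the transition $r^2=n$. It extends to all radii because the coefficients in the small-ball regime are polynomials of restricted degree in $r^2/(n-r^2)$, as shown in Theorem~\ref{th:small}. On the other side of the transition, Theorem~\ref{th:exp} finds the error of~\eqref{eq:old} beyond all orders.

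The proofs combine exponential tilting, as in Bahadur and Rao~\cite{BR}, with maximum principles for the Painlev\'e equation in~\cite{TW99}. The tilted characteristic function is controlled by a contour rotation, a complex variant of Johansson's change of variables~\cite{J88}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:vol} derives the volume formulas, Section~\ref{sec:app} applies them to codes, and Section~\ref{sec:con} concludes. The technical proofs are in the Appendices.

\section{Problem Statement}\label{sec:problem}
\subsection{Volume of a Metric Ball}
Let $\mu$ be the Haar probability measure on $U(n)$ and let
\[
B(r)=\{\UU\in U(n):\|\UU-\mathbf I_n\|_{\rm F}\le r\},\qquad 0<r\le2\sqrt n .
\]
Since $\|\UU-\mathbf I_n\|_{\rm F}^2=2n-2\Re\tr\UU$,
\begin{equation}\label{eq:tail}
\mu(B(r))=\mu(X\ge x),\qquad X=\Re\tr\UU,\qquad x=n-r^2/2 .
\end{equation}
The group has dimension $n^2$ and Riemannian volume $(2\pi)^{n(n+1)/2}/\prod_{j<n}j!$. Hence, for fixed $n$,
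\begin{equation}\label{eq:cn}
\lim_{r\to0}\frac{\mu(B(r))}{r^{n^2}}=c_n:=\frac{\pi^{n^2/2}\prod_{j=1}^{n-1}j!}{\Gamma(n^2/2+1)\,(2\pi)^{n(n+1)/2}} .
\end{equation}

Throughout, $h=(2/n)^{2/3}$ and $s_\pm=\max(\pm s,0)$. Asymptotic statements refer to $n\to\infty$. Implied constants may depend on the order of an expansion or a derivative, but not on $n$, $r$ or the parameter $t$ below.

\subsection{Coding-theoretic Bounds}
Let $A(n,r)$ be the largest cardinality of a subset of $U(n)$ whose elements are at mutual distance at least $r$. The Gilbert--Varshamov and Hamming bounds are
\begin{equation}\label{eq:GVH}
\frac1{\mu(B(r))}\le A(n,r)\le\frac1{\mu(B(r/2))} .
\end{equation}
Bounds on minimum distance and diversity sum for a code $\mathcal C$ are functions of the radius at which the volume equals $1/|\mathcal C|$; see~\cite{HR,WPCT}.

\section{Volume Calculations}\label{sec:vol}
\subsection{Exact Volume}
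Put
\[
Z(t)=\int\e^{tX}\dd\mu,\qquad K(t)=\ln Z(t),\qquad P(t)=\e^{-t^2/4}Z(t).
\]
The determinant $D_n(\nu)$ of~\cite{WPCT} is $Z(\ii\nu/2)$. We need $Z$ on all vertical lines in the right half-plane. The following bound is proved in Appendix~\ref{a:char}.

\begin{lemma}\label{le:char}
For all $n\ge1$, $t\ge0$ and $\nu\in\mathbb R$,
\[
|Z(t+\ii\nu)|\le Z(t)\Big(1+\frac{4\nu^2}{(2t+3n)^2}\Big)^{-n^2/8}.
\]
\end{lemma}

For $n\ge3$ the bound is integrable, and Fourier inversion in~\eqref{eq:tail} gives, for every $t>0$,
\begin{equation}\label{eq:exact}
\mu(B(r))=\frac1{2\pi}\int_{\mathbb R}Z(t+\ii\nu)\,\e^{-(t+\ii\nu)x}\frac{\dd\nu}{t+\ii\nu}.
\end{equation}

On the real axis $Z$ is described by a differential equation. Let $\EE_t$ denote expectation under $\e^{tX}\dd\mu/Z(t)$, and let $v=\EE_t\det\UU$. Each integral $\int\det\UU\,(\tr\UU)^i(\overline{\tr\UU})^j\dd\mu$ is the multiplicity of the trivial representation in a tensor product, and it equals $1$ for $(i,j)=(0,n)$. Thus $0<v<1$ for $t>0$. Also $v=0$ at $t=0$, and $v\to1$ as $t\to\infty$. Write
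\[
v=\sin w,\quad 0<w<\pi/2,\qquad y=\ln(t/n).
\]
By Cramer's rule, $v$ is, up to sign, the quantity $U_n(t/2)$ of Tracy and Widom~\cite{TW99}. In our variables their equations (1.3) and (1.4) read
\begin{gather}
w_{yy}=n^2f(y,w),\qquad f(y,w)=\sin w\cos w\,(\sec^4w-\e^{2y}),\label{eq:ode}\\
K_{yy}=t^2\cos^2w.\label{eq:toda}
\end{gather}

\subsection{Asymptotics of $Z(t)$}
There are two regimes, separated by $t=n$. For $t>n$ we use
\[
\lambda=n/t,\qquad\delta=1-\lambda,\qquad T=\lambda/\delta,\qquad R=K-nt+\tfrac{n^2}2\ln t .
\]
Note that $\partial_y\ln\delta=T$ and $\partial_yT=-T(1+T)$.

\begin{proposition}\label{pr:outer}
There are a constant $M$, numbers $C_n$, and polynomials $R_g$ with $\deg R_g\le3g$ and $R_1=\frac3{128}T^3$, such that for all $k,j\ge0$, uniformly in $y\ge Mh$,
\[
\partial_y^j\Big(R-C_n+\tfrac18\ln\delta-\sum_{g=1}^kn^{-2g}R_g(T)\Big)=O\big(\delta^{-j}(n^2\delta^3)^{-k-1}\big).
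\]
\end{proposition}

For the second regime, let $q$ be the unique solution of
\[
q''=sq+2q^3,\qquad q(+\infty)=0,\qquad q(s)\sim\sqrt{-s/2}\quad(s\to-\infty).
\]
It is positive and asymptotic to the Airy function at $+\infty$~\cite{HM}. The Tracy--Widom distribution~\cite{TW94} is $F(s)=\exp(-\int_s^\infty(s'-s)q(s')^2\dd s')$. As $s\to-\infty$ one has $q^2=|s|/2+O(s^{-2})$ and a complete expansion~\cite{TW94,BBD}
\begin{equation}\label{eq:TWtail}
\ln F(s)\sim-\frac{|s|^3}{12}-\frac18\ln|s|+\sum_{j\ge0}b_j|s|^{-3j}.
\end{equation}
Let $\mathcal S$ be the class of smooth functions on $\mathbb R$ each of whose derivatives grows at most polynomially at $-\infty$ and decays faster than every power at $+\infty$. It contains $q$ and $\ln F$.

\begin{proposition}\label{pr:inner}
Put $\sigma=\sqrt h\,(n-t)$. There are functions $H_j\in\mathcal S$, with $H_1=(3\sigma^2F'-2F'')/(20F)$, that have the following property. For all $k,i\ge0$ there is $p$ such that, for every $m$,
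\[
\partial_\sigma^i\Big(\ln P-\ln F(\sigma)-\sum_{j=1}^kh^jH_j(\sigma)\Big)=O\big(h^{k+1}(1+\sigma_-)^p(1+\sigma_+)^{-m}\big),
\]
uniformly over $t\ge1$ with $h(1+\sigma_-)^p\le1$.
\end{proposition}

The proofs are in Appendices~\ref{a:apriori}--\ref{a:inner}. For $\sigma$ bounded below, Proposition~\ref{pr:inner} is essentially contained in~\cite{BJ,Bor}, and the first terms of Proposition~\ref{pr:outer} appear in~\cite{Gold,CXZ}. What we need in addition is that the two ranges overlap and together cover every $t\ge1$.

\subsection{Asymptotic Volume Formulas}
We first turn real-variable information on $Z$ into information on the volume. Given $t$ and $\tau\ge1$, put $\theta=t/\tau$ and
\[
E(z)=K(t+\tau z)-K(t)-\tau xz-z^2/4,\qquad\e^{E(z)}=\sum_{l\ge0}m_lz^l .
\]
The function $\e^E$ is entire. Define
\[
\beta_l(\theta)=\int_{\mathbb R}\frac{(\ii\nu)^l\e^{-\nu^2/4}}{\theta+\ii\nu}\dd\nu\bigg/\int_{\mathbb R}\frac{\e^{-\nu^2/4}}{\theta+\ii\nu}\dd\nu .
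\]
Each $\beta_l$ is bounded for $\theta\ge1$. Expanding $1/(\theta+\ii\nu)$ shows that it has an asymptotic series in the powers $\theta^{-j}$ with $j\ge0$ and $j\equiv l\pmod2$. To leading order, $\beta_1=2/\theta$, $\beta_2=-2$ and $\beta_4=12$.

\begin{lemma}\label{le:inv}
For each integer $N\ge1$ there is $J$ with the following property. Suppose that $2\ln n\le\theta\le2n$ and that $E^{(j)}(z)=O(n^{-j/4})$ for $1\le j\le J$ and real $|z|\le\ln n$. Then
\begin{equation}\label{eq:inv}
\mu(B(r))=\tfrac12Z(t)\,\e^{-tx+\theta^2/4}\erfc(\theta/2)\Big(1+\sum_{l=1}^{4N}\beta_l(\theta)m_l+O(n^{-N})\Big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{a:inv}. We now state the results. Let
\begin{equation}\label{eq:V}
V_n(r)=\begin{cases}
\frac12\erfc\big(n-\frac{r^2}2\big),&r^2\ge n,\\[2mm]
\frac12\erfc\big(\frac n2\big)\big(\frac{r^2}n\big)^{n^2/2}\exp\frac{(n-r^2)^3}{6n},&r^2\le n.
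\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
There are bounded continuous functions $G_1,G_2,\dots$ on $\mathbb R$, independent of $n$, such that for every $k\ge0$, uniformly in $0<r\le2\sqrt n$,
\begin{equation}\label{eq:main}
\mu(B(r))=V_n(r)F(s)\exp\Big(\sum_{j=1}^kh^jG_j(s)+O(h^{k+1})\Big),\qquad s=\sqrt h\,(r^2-n).
\end{equation}
They are generated by~\eqref{eq:recipe} below and decay faster than every power as $s\to+\infty$. The first is
\begin{equation}\label{eq:G1}
G_1(s)=\frac{3s^2F'(s)-22F''(s)}{20F(s)}+\frac{s_-^4}{32}-\frac{s_-}2 .
\end{equation}
\end{theorem}

In particular, $V_nF$ has uniform relative error $O(n^{-2/3})$. This order is attained, because $G_1=0$ on $s\ge0$ would force $F'=C\e^{s^3/22}$.

\begin{theorem}\label{th:small}
There are a constant $M_1$ and polynomials $\Lambda_g$, with $\deg\Lambda_g\le3g$ and $\Lambda_g(0)=0$, such that for every $k\ge0$, uniformly in $0<r^2\le n-M_1n^{1/3}$,
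\[
\mu(B(r))=c_nr^{n^2}\delta^{-1/8}\exp\Big(\sum_{g=1}^k\frac{\Lambda_g(T)}{n^{2g}}+O\big((n^2\delta^3)^{-k-1}\big)\Big).
\]
Here $\delta=1-r^2/n$, $T=r^2/(n-r^2)$, and $\Lambda_1=\frac3{128}T^3-\frac9{64}T^2-\frac14T$.
\end{theorem}

\begin{theorem}\label{th:exp}
Let $r^2/n$ stay in a compact subset of $(1,2)$, and define $\alpha>0$ by $\sech\alpha=2-r^2/n$. Then
\[
1-\frac{\mu(B(r))}{\mu_0(r)}=(1+o(1))\,\frac{\exp\big(-2n(\alpha-\tanh\alpha)-4\sinh^2\alpha\big)}{8\pi n\tanh\alpha\,\sinh^2\alpha}.
\]
\end{theorem}

We prove Theorem~\ref{th:small} first, since Theorem~\ref{th:main} depends on it. Theorem~\ref{th:exp} is proved in Appendix~\ref{a:exp}.

\subsection*{Small Balls: Proof of Theorem~\ref{th:small}}
Take $t=n^2/r^2$ and $\tau=t/n$. Then $\theta=n$ and $\lambda=r^2/n$, so the two meanings of $\delta$ and $T$ agree. For $M_1$ large, Proposition~\ref{pr:outer} applies at all points $t+\tau z$ with $|z|\le\ln n$. Since $x=n-n^2/(2t)$,
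\[
E(z)=-\frac{n^2}2\Big[\ln\Big(1+\frac zn\Big)-\frac zn+\frac{z^2}{2n^2}\Big]+R(t+\tau z)-R(t).
\]
Now $\tau^j\partial_t^j=n^{-j}\partial_y(\partial_y-1)\cdots(\partial_y-j+1)$. The last two terms therefore have $j$th derivative $O((n\delta)^{-j})$. Hence $E^{(j)}(z)=O(n^{-j/3})$ for every $j\ge1$, and Lemma~\ref{le:inv} applies for every $N$.

Call an expansion $\sum_ia_i(T)n^{-i}$ \emph{admissible} if $a_i$ is a polynomial of degree at most $3i/2$ and the remainder after $n^{-i}$ is $O((n\delta^{3/2})^{-i-1})$. Sums and products of admissible expansions are admissible. Each $\partial_y$ raises the degree in $T$ by at most one. So $E^{(j)}(0)$ has an admissible expansion containing only powers $i\ge1$ with $i\equiv j\pmod2$. The same holds for $m_j$, and $\beta_j(n)$ has the same parity. The last factor of~\eqref{eq:inv}, and hence its logarithm, therefore has an admissible expansion in even powers.

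Since $Z(t)\e^{-tx}=t^{-n^2/2}\e^{R+n^2/2}$, we obtain
\[
\ln\mu(B(r))=C_{n,k}+n^2\ln r-\tfrac18\ln\delta+\sum_{g=1}^kn^{-2g}\Lambda_g(T)+O\big((n^2\delta^3)^{-k-1}\big),
\]
where the constant terms of the polynomials have been moved into $C_{n,k}$. Let $r\to0$ with $n$ fixed. By~\eqref{eq:cn}, $C_{n,k}=\ln c_n+O(n^{-2k-2})$.

Finally, through order $n^{-2}$,
\[
E(z)=-\frac1n\Big(\frac{Tz}8+\frac{z^3}6\Big)+\frac1{n^2}\Big(\frac{(2T+T^2)z^2}{16}+\frac{z^4}8\Big).
\]
The $T$-dependent parts of $n^2\beta_lm_l$ for $l=1,2,4$ are $-\frac14T$, $-\frac14T-\frac9{64}T^2$ and $\frac14T$. No other $l$ contributes such a term at this order. Adding $R_1$ gives $\Lambda_1$.\hfill$\square$

\subsection*{All Radii: Proof of Theorem~\ref{th:main}}
Write $\Delta=\ln\big(\mu(B(r))/(V_n(r)F(s))\big)$. We expand $\Delta$ in two overlapping ranges and then compare the expansions.

\emph{Step 1: $s$ not too negative.} We claim that there are continuous functions $G_j$, rapidly decaying at $+\infty$, such that for each $k$ and some $p=p_k\ge2$,
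\begin{equation}\label{eq:in}
\Delta=\sum_{j=1}^kh^jG_j(s)+O\big(h^{k+1}(1+s_-)^p\big)\qquad\text{if }h(1+s_-)^p\le1 .
\end{equation}

Suppose $x\le\ln n$. Then $s\ge n^{2/3}$, so $\ln F(s)$ and any rapidly decaying $G_j(s)$ are negligible. By~\cite{J97}, $\mu(X\ge x)=\frac12\erfc(x)+O(n^{-cn})$, while $\frac12\erfc(x)\ge\e^{-2\ln^2n}$. This gives~\eqref{eq:in}.

Suppose $x\ge\ln n$, and take $t=2x$, $\tau=1$. Then $\sigma=s$ and $E(z)=\ln P(t+z)-\ln P(t)$. By Proposition~\ref{pr:inner}, $E^{(j)}(z)=O(h^{j/2}(1+s_-)^{p'})$ for $j\le J$ and some $p'$. This is $O(n^{-j/4})$ if $p\ge8p'$. Lemma~\ref{le:inv} gives
\begin{equation}\label{eq:innerinv}
\mu(B(r))=\tfrac12\erfc(x)\,P(t)\Big(1+\sum_{l=1}^{4N}\beta_l(t)\frac{P^{(l)}(t)}{l!\,P(t)}+O(n^{-N})\Big).
\end{equation}
If $t\le n/2$, then $s\ge1/h$, and $\ln P$ and its derivatives are smaller than every power of $1/n$. If $t\ge n/2$, expand $\beta_l(t)$ in powers of $t^{-1}=h^{3/2}/(2-hs)$, and use $\partial_t=-\sqrt h\,\partial_s$ and Proposition~\ref{pr:inner}. By the parity of $\beta_l$, only integer powers of $h$ occur. Their coefficients lie in $\mathcal S$, and the remainder is as in~\eqref{eq:in}.

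It remains to pass from $\frac12\erfc(x)$ to $V_n$. They agree for $s\ge0$. For $s<0$ put $\delta=hs_-/2$, so that $x=n(1+\delta)/2$ and
\[
\ln\frac{\erfc(x)}{2V_n(r)}=\frac{n^2}2\sum_{l\ge4}\frac{\delta^l}l+\ln\frac{\e^{x^2}\erfc(x)}{\e^{n^2/4}\erfc(n/2)} .
\]
Since $n^2=4/h^3$, the right side has an expansion $\Xi=h(s_-^4/32-s_-/2)+\cdots$ in powers of $h$. Its coefficients are polynomials in $s_-$ that vanish at $0$. This proves~\eqref{eq:in}.

Averaging a Taylor series in $\ii\nu$ against $\e^{-\nu^2/4}$ amounts to applying $\exp(-\partial_t^2)$. Thus, as formal series in $h$,
\begin{equation}\label{eq:recipe}
\sum_{j\ge1}h^jG_j=\Xi+\ln\frac{\e^{-h\partial_s^2}\big[(2-hs)^{-1}F\exp\sum_jh^jH_j\big]}{F\,\e^{-h\partial_s^2}\big[(2-hs)^{-1}\big]} .
\end{equation}
The coefficient of $h$ is~\eqref{eq:G1}.

\emph{Step 2: $s$ large and negative.} The expansions of the Gamma, Barnes and error functions~\cite[Secs.~5.11, 5.17, 7.12]{DLMF} show that
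\[
\ln\frac{2c_nn^{n^2/2}}{\erfc(n/2)}+\frac1{12}\ln n
\]
has an asymptotic series in nonnegative powers of $n^{-2}$. Insert this, \eqref{eq:TWtail} and Theorem~\ref{th:small} into $\Delta$. The cubic terms cancel because $|s|^3/12=(n-r^2)^3/(6n)$. The logarithms cancel because $|s|/\delta=2^{1/3}n^{2/3}$. Moreover,
\[
n^{-2g}\Lambda_g(T)=\Big(\frac{h^3}4\Big)^g\Lambda_g\Big(\frac2{h|s|}-1\Big)
\]
is a polynomial in $h$ and $1/s$, since $\deg\Lambda_g\le3g$. Finally, $n^{-2}\le(n^2\delta^3)^{-1}=2|s|^{-3}$. So there is $s_0\geq1$ such that, for every $m$,
\begin{equation}\label{eq:out}
\Delta=\sum_{j\ge0}h^j\Pi_{m,j}(1/s)+O(|s|^{-m})\qquad(-2/h<s\le-s_0),
\end{equation}
where the sum is finite and the $\Pi_{m,j}$ are polynomials independent of $n$.

\emph{Step 3: matching.} Put $G_0=0$, and fix $k$ and $d\ge1$. Where both~\eqref{eq:in} and~\eqref{eq:out} hold,
\[
\sum_{j=0}^kh^j\big(G_j(s)-\Pi_{m,j}(1/s)\big)=O\big(h^{k+1}|s|^{p_k}+|s|^{-m}\big).
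\]
Given a large negative $s$, choose an integer $n_1$ for which $h\asymp|s|^{-p_k-d}$. Use the last relation for $n=n_1,2n_1,\dots,(k+1)n_1$. The ratios of the corresponding values of $h$ are fixed and distinct, so we may invert a fixed Vandermonde matrix. For $m\ge k(p_k+d)+d$ this gives
\begin{equation}\label{eq:match}
G_j(s)-\Pi_{m,j}(1/s)=O(|s|^{-d}),\qquad0\le j\le k .
\end{equation}
Hence every $G_j$ is bounded.

Now let $p=p_{k+1}$. If $h(1+s_-)^p\le1$, then~\eqref{eq:in} at order $k+1$ and the boundedness of $G_{k+1}$ give~\eqref{eq:main}. Otherwise $s$ is large and negative, with $|s|^{-1}=O(h^{1/p})$. Then~\eqref{eq:main} follows from~\eqref{eq:out} and~\eqref{eq:match} with $d=(k+1)p$.\hfill$\square$

\section{Applications to Coding Theory}\label{sec:app}
Inserting~\eqref{eq:main} into~\eqref{eq:GVH} evaluates both bounds with relative error $O(h^{k+1})$, for every $k$ and every minimum distance. The next result shows when the simpler formula~\eqref{eq:old} can be used.

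\begin{corollary}
For radii $r=r_n\in(0,2\sqrt n]$, the ratio $\mu(B(r))/\mu_0(r)$ tends to $1$ if and only if $(r^2-n)/n^{1/3}\to+\infty$. If $s$ converges to a finite limit $s_*$, the ratio tends to $F(s_*)$.
\end{corollary}
\begin{proof}
We have $\mu_0=\frac12\erfc(x)-\frac12\erfc(n)$, which is $(1+o(1))\frac12\erfc(x)$ for $r\ge1$. By Theorem~\ref{th:main} and the expression for $\ln(\erfc(x)/2V_n)$ above, the ratio is $F(s)(1+o(1))$ when $s$ is bounded below. For $1\le r^2\le n$ it is at most $(1+\delta)F(s)(1+o(1))\le F(0)+o(1)$, and $F(0)<1$. For $r\le1$ we have $\mu_0\ge r^2\e^{-n^2}/(2\sqrt\pi)$ and $\mu(B(r))=O((r^2/n)^{n^2/2}\e^{n^2/6})$, so the ratio tends to $0$.
\end{proof}

The Hamming radius always satisfies $(r/2)^2\le n$. It therefore never lies in the range where~\eqref{eq:old} is asymptotically exact. Theorem~\ref{th:small} supplies the replacement: for fixed $c>0$ and $r^2\le(4-c)n$,
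\[
A(n,r)\le\frac1{c_n}\Big(\frac2r\Big)^{n^2}\Big(1-\frac{r^2}{4n}\Big)^{1/8}\big(1+O(n^{-2})\big).
\]

For $r^2=\lambda n$ with $0<\lambda\le4$ fixed, Theorem~\ref{th:main} also recovers the large deviation rate of~\cite{HP,GW}. It gives
\[
I(\lambda)-o(1)\le\frac{\ln A(n,r)}{n^2}\le I(\lambda/4)+o(1),\qquad
I(\lambda)=\begin{cases}\frac14-\frac12\ln\lambda,&\lambda\le1,\\ (1-\lambda/2)_+^2,&\lambda\ge1.\end{cases}
\]
The scaling law in the 2015 version of~\cite{WPCT}, written in natural logarithms, has $(1-\lambda/2)_+^2$ on the left and $(1-\lambda/8)^2$ on the right. The lower bound above is strictly larger for $\lambda<1$. The earlier upper bound cannot hold for $\lambda\le1/4$, since there $I(\lambda)>(1-\lambda/8)^2$.

Lastly, the volume can be inverted at high rates. Put $r_1=(c_n|\mathcal C|)^{-1/n^2}$ and suppose that $r_1^2\le(1-c)n$ for a fixed $c>0$. Theorem~\ref{th:small} with $k=0$ and the monotonicity of the volume show that the solution of $\mu(B(r_0))=1/|\mathcal C|$ is
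\[
r_0=r_1\Big(1+\frac{\ln(1-r_1^2/n)}{8n^2}+O(n^{-4})\Big).
\]
This evaluates the diversity sum bound $(r_0^2/n-r_0^4/(4n^2))^{1/2}$ of~\cite{HR} with relative error $O(n^{-4})$.

\section{Conclusion}\label{sec:con}
One expansion in powers of $n^{-2/3}$ describes the volume of every Frobenius ball in $U(n)$ to any polynomial relative accuracy. It joins the Euclidean small-ball formula to the Gaussian formula through a Tracy--Widom transition at $r^2=n$. The results are asymptotic, and we have not computed the constants in the error terms. Explicit constants would turn the formulas into certified bounds for codes of a given dimension.

\appendices
\section{Proof of Lemma~\ref{le:char}}\label{a:char}
Let $\theta_j$ be the eigenangles, whose density is proportional to $\prod_{j<k}|\e^{\ii\theta_j}-\e^{\ii\theta_k}|^2$. With $\rho_j=\tan(\theta_j/2)$,
\[
Z(z)=C\omega^{n^2/2}\int_{\mathbb R^n}\prod_{j<k}(\rho_j-\rho_k)^2\prod_j(1+\omega\rho_j^2)^{-n}\exp\Big(z\frac{1-\omega\rho_j^2}{1+\omega\rho_j^2}\Big)\dd\rho_j
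\]
holds for $\omega=1$. It extends to $\omega>0$ by scaling, and to $\omega\notin(-\infty,0]$ by analyticity. Take $\omega=\e^{-2\ii\phi}$ with $|\phi|<\pi/4$, and put $\chi=1-\sin^2\phi\sin^2\theta$. Then
\[
\frac{|1+\omega\rho^2|^2}{(1+\rho^2)^2}=\chi,\qquad\frac{1-\omega\rho^2}{1+\omega\rho^2}=\frac{\cos\theta+\ii\sin^2\theta\sin\phi\cos\phi}\chi .
\]
Let $A=t+n/2$ and use $-\ln\chi\le(1-\chi)/\chi$. Passing from $(z,\omega)=(t,1)$ to $(t+\ii\nu,\e^{-2\ii\phi})$ multiplies the modulus of each one-variable factor by at most
\[
\exp\Big(\frac{\sin^2\theta}\chi\,(A\sin^2\phi-\nu\sin\phi\cos\phi)\Big).
\]
For $\tan2\phi=\nu/A$ the last bracket equals $-\kappa$, where $\kappa=(\sqrt{A^2+\nu^2}-A)/2$. As $\chi\le1$,
\[
|Z(t+\ii\nu)|\le Z(t)\,\EE_t\e^{-\kappa S},\qquad S=\sum_j\sin^2\theta_j .
\]

Let $\EE'$ denote expectation under the weight $\e^{tX-\kappa'S}$, where $\kappa'\ge0$. Integrate by parts against the vector field $(\sin2\theta_j)_j$, using
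\[
(\sin2a-\sin2b)\cot\tfrac{a-b}2=2\cos(a+b)+\cos2a+\cos2b .
\]
This gives
\[
\EE'\,\Re\big[(\tr\UU)^2+n\tr(\UU^2)\big]=2\,\EE'\sum_j\sin^2\theta_j\cos\theta_j\,(t+2\kappa'\cos\theta_j)\le(2t+4\kappa')\,\EE'S .
\]
Here $\Re\tr(\UU^2)=n-2S$ and $\Re[(\tr\UU)^2]\ge-(\sum_j\sin\theta_j)^2\ge-nS$. Hence $\EE'S\ge n^2/(3n+2t+4\kappa')$. Integrating over $0\le\kappa'\le\kappa$ yields
\[
\EE_t\e^{-\kappa S}\le\Big(\frac{n+\sqrt{A^2+\nu^2}}{n+A}\Big)^{-n^2/4}.
\]
The lemma follows from $(n+\sqrt{A^2+\nu^2})^2\ge(n+A)^2+\nu^2$.

\section{Proof of Lemma~\ref{le:inv}}\label{a:inv}
By~\eqref{eq:exact},
\[
\mu(B(r))=\frac{Z(t)\e^{-tx}}{2\pi}\int_{\mathbb R}\frac{\e^{-\nu^2/4}\e^{E(\ii\nu)}}{\theta+\ii\nu}\dd\nu,\qquad
\frac1{2\pi}\int_{\mathbb R}\frac{\e^{-\nu^2/4}}{\theta+\ii\nu}\dd\nu=\tfrac12\e^{\theta^2/4}\erfc(\theta/2)\asymp\frac1\theta .
\]
It suffices to show that $\int\e^{-\nu^2/4}|\e^{E(\ii\nu)}-\sum_{l\le4N}m_l(\ii\nu)^l|\dd\nu=O(n^{-N})$. The hypothesis gives $m_l=O(n^{-l/4})$ for $l\le J$.

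Since $2t+3n\le7n\tau$, Lemma~\ref{le:char} bounds $|\e^{-\nu^2/4}\e^{E(\ii\nu)}|$ by $(1+\nu^2/(16n^2))^{-n^2/8}$. Split this power into two equal factors. One has bounded integral, and the other is monotone in $|\nu|$. Hence
\begin{equation}\label{eq:far}
\int_{|\nu|\ge L}\e^{-\nu^2/4}\,|\e^{E(\ii\nu)}|\dd\nu=O(\e^{-cL^2}),\qquad1\le L\le n .
\end{equation}
Choose $L=A\sqrt{\ln n}$, with $A$ so large that $|\nu|\ge L/2$ contributes $O(n^{-N})$.

Let $g(z)=\e^{E(z)}-\sum_{l<J}m_lz^l$. On $[-L,L]$, Taylor's theorem gives $g=O(L^Jn^{-J/4})=O(n^{-J/5})$. On the disc $|z|\le L$ we have $|\e^{E(z)}|\le\e^{E(\Re z)+(\Im z)^2/4}$, so $g=O(n^{A^2/4})$. In a half-disc, the harmonic measure of the diameter at $\ii\nu$ is $1-\frac4\pi\arctan(|\nu|/L)$. This exceeds $1/3$ for $|\nu|\le L/2$. The two-constants theorem therefore gives $g(\ii\nu)=O(n^{-J/15+A^2/4})$ for such $\nu$, which is $O(n^{-N})$ for $J$ large. The terms with $4N<l<J$ also contribute $O(n^{-N})$.

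\section{A Priori Bounds for $w$}\label{a:apriori}
Here primes denote $y$-derivatives. Put $a=n^{-2/3}$ and $w_0(y)=\arccos\e^{-y/2}$ for $y>0$. Then $f(y,w_0)=0$ and $w_0''=-\cos w_0/(4\sin^3w_0)$. We prove that, for large $n$,
\begin{align}
v(y)&\le\sqrt a\,\e^{1+y/a}&&(y\le-a),\label{eq:ap1}\\
w(y)&\le w_0(y+3a)&&(y\ge-a),\label{eq:ap2}\\
w(y)&\ge w_0(y-3a)&&(y\ge4a).\label{eq:ap3}
\end{align}

By~\eqref{eq:ode}, the function $\mathcal H=w'^2-n^2\tan^2w+t^2\sin^2w$ has derivative $2t^2v^2$. It vanishes at $y=-\infty$, so $\mathcal H>0$. By~\eqref{eq:toda},
\begin{equation}\label{eq:ham}
K'=\tfrac12(t^2-\mathcal H),\qquad\text{and so}\qquad R'=\tfrac12(t\cos w-n\sec w)^2-\tfrac12w'^2 .
\end{equation}
For $y\le0$ we have $w''>0$ and hence $w'>0$. Then $\mathcal H>0$ gives
\[
v'\ge nv\sqrt{1-\e^{2y}(1-v^2)}\ge nv\max\big(v,\sqrt{1-\e^{2y}}\big).
\]
The first alternative says $(1/v)'\le-n$, so $v(-a)\le1/(na)=\sqrt a$. The second gives $v'\ge v/a$ for $y\le-a$. This proves~\eqref{eq:ap1}.

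For the other two bounds we use a ratio comparison of the kind in~\cite{BrO}. Let $u_1,u_2$ take values in $(0,\pi/2)$ on an open interval, with $u_1''\ge n^2f(y,u_1)$ and $u_2''\le n^2f(y,u_2)$. If $\limsup u_1/u_2\le1$ at both ends, then $u_1\le u_2$. Indeed,
\[
\frac{f(y,w)}w=\frac{\tan w}w\sec^2w-\e^{2y}\,\frac{\sin2w}{2w}
\]
is strictly increasing in $w$. At an interior maximum of $u_1/u_2$ larger than $1$, we would have $(u_1/u_2)''=(u_1/u_2)(u_1''/u_1-u_2''/u_2)>0$, which is impossible.

The function $u_2=w_0(y+3a)$ is concave and has $f(y,u_2)>0$. Also $\sin^2u_2(-a)=1-\e^{-2a}\ge a\ge v(-a)^2$, and both $w$ and $u_2$ tend to $\pi/2$ at $+\infty$. This proves~\eqref{eq:ap2}.

On $(2a,6a)$ take $u_1=\sqrt a\cos(\pi(y-4a)/(4a))$. Then
\[
n^2f(y,u_1)/u_1\le-(2+o(1))a^{-2}\le-\pi^2/(16a^2)=u_1''/u_1 .
\]
Hence $w(4a)\ge\sqrt a\ge w_0(a)$. On $(4a,\infty)$ take $u_1=w_0(y-3a)$. The inequality $u_1''\ge n^2f(y,u_1)$ is equivalent to $4n^2(\e^{y-3a}-1)^2(\e^{6a}-1)\ge1$, and the left side is at least $24$. This proves~\eqref{eq:ap3}.

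\section{Proof of Proposition~\ref{pr:outer}}\label{a:outer}
\emph{The formal solution.} We have $\cos^2w_0=\lambda$, $\sin^2w_0=\delta$ and $\partial_yw_0=\sqrt T/2$. Write $w=w_0+\sqrt T\varphi$, $\cos w=\sqrt\lambda\,\mathsf C$ and $\sin w=\sqrt\delta\,\mathsf S$. Then
\[
\mathsf C=\cos(\sqrt T\varphi)-\frac{\sin(\sqrt T\varphi)}{\sqrt T},\qquad\mathsf S=\cos(\sqrt T\varphi)+\sqrt T\sin(\sqrt T\varphi).
\]
Let $[1]$ stand for a convergent power series in $\varphi$ and $T\varphi$ with constant term $1$. Then $\mathsf C-1=-\varphi[1]$ and $\mathsf S=[1]$, so
\begin{equation}\label{eq:fform}
f=T^{-3/2}(1+T)\,\mathsf{SC}(\mathsf C^{-4}-1)=4T^{-3/2}(1+T)\,\varphi\,[1].
\end{equation}
Since $\partial_y=-T(1+T)\partial_T$, the factor $1+T$ cancels in~\eqref{eq:ode}. That equation becomes
\[
4\varphi[1]=-n^{-2}T^{5/2}\partial_Tw_y,\qquad w_y=\sqrt T\Big(\frac12-(1+T)\Big(\frac\varphi2+T\partial_T\varphi\Big)\Big).
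\]
It has a unique formal solution $\varphi=\sum_{g\ge1}n^{-2g}\varphi_g$, and $\varphi_1=-T^2/16$. By induction, $\varphi_g$ is a polynomial in $T$ of degree at most $3g-1$ and divisible by $T^{2g}$. Indeed, the linear operator on the right raises the degree by at most three and the order of vanishing by at least two. The nonlinear terms on the left respect both conditions.

By~\eqref{eq:ham},
\begin{equation}\label{eq:Ry}
R_y=\frac{2n^2(1+T)}T\,\varphi^2[1]-\frac T2\Big(\frac12-(1+T)\Big(\frac\varphi2+T\partial_T\varphi\Big)\Big)^2 .
\end{equation}
The leading term is $-T/8$. For $g\ge1$, the coefficient of $n^{-2g}$ is $T(1+T)$ times a polynomial of degree at most $3g-1$. It is therefore $\partial_yR_g(T)$ for a polynomial $R_g$ of degree at most $3g$, which we normalize by $R_g(0)=0$. For $g=1$ the coefficient is $-\frac9{128}T^3(1+T)$, so $R_1=\frac3{128}T^3$.

\emph{Remainder estimates.} Fix $y_*\ge Mh$, and let $\lambda_*,\delta_*$ be the values of $\lambda,\delta$ there. For $|z|\le1$ put
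\[
y=y_*+\delta_*z/2,\qquad b=\sqrt{\lambda_*\delta_*},\qquad\eta^2=\frac{\lambda_*^2}{n^2\delta_*^3},\qquad w=w_0(y)+bW(z).
\]
The ratios $\lambda/\lambda_*$ and $\delta/\delta_*$ are bounded above and below and have bounded $z$-derivatives, uniformly in $y_*$. By~\eqref{eq:fform}, equation~\eqref{eq:ode} becomes
\begin{equation}\label{eq:scaled}
\eta^2\big(W''+g(z)\big)=\mathcal G(z,W),\qquad g=-\frac1{16}\Big(\frac\lambda{\lambda_*}\Big)^{1/2}\Big(\frac{\delta_*}\delta\Big)^{3/2},\qquad\mathcal G=\frac{\lambda_*^2\delta}{\lambda^2\delta_*}\,W\,[1].
\end{equation}
Here $\varphi\asymp\delta_*W$ and $T\varphi\asymp\lambda_*W$. So for some fixed $c_0,c>0$, all derivatives of $g$ and $\mathcal G$ are uniformly bounded on $|W|\le c_0$, and $\mathcal G_W\ge c$ there. By~\eqref{eq:ap2} and~\eqref{eq:ap3}, $W=O(a/\delta_*)=O(1/M)$. Choose $M$ so large that $|W|\le c_0$ and $\eta\le1$. Rescaling $z$ by $\eta$ in~\eqref{eq:scaled} gives the rough bounds $W^{(j)}=O(\eta^{-j})$.

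Suppose $\eta^2Y''=\mathsf aY+\mathsf b$ on an interval, with $\mathsf a\ge c$. Comparison with a hyperbolic cosine gives
\[
|Y|\le c^{-1}\sup|\mathsf b|+2\e^{-c'/\eta}\sup|Y|
\]
on any fixed smaller concentric interval. With $Y=W$ and $\mathsf a=\mathcal G/W$, this gives $W=O(\eta^2)$. Next take $Y=W^{(j)}$ and $\mathsf a=\mathcal G_W$. Then $\mathsf b$ consists of $-\eta^2g^{(j)}$, of $(\partial_z^j\mathcal G)(z,W)=O(W)$, and of terms with a factor $W^{(i)}$, $1\le i<j$. By induction on nested intervals, $W^{(j)}=O(\eta^2)$ on $|z|\le1/2$ for every $j$.

Now invert $\mathcal G$ in its second argument, to write $W=\mathcal G^{-1}(z,\eta^2(g+W''))$. Each substitution of this identity into itself gains a factor $\eta^2$, for $W$ and for all its derivatives. Thus the formal solution is asymptotic:
\[
\partial_y^j\Big(\varphi-\sum_{g\le k}n^{-2g}\varphi_g\Big)=O(\delta^{1-j}\eta^{2k+2}),\qquad\eta^2=\frac{\lambda^2}{n^2\delta^3}.
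\]
In~\eqref{eq:Ry}, the remainder after the term $n^{-2k}$ then has $j$th derivative $O(T\delta^{-j}\eta^{2k+2})$. Integrating from $y=\infty$, with $T\dd y=\dd\delta/\delta$ and $C_n=\lim_{t\to\infty}R$, proves the proposition.

\section{Proof of Proposition~\ref{pr:inner}}\label{a:inner}
Put $\xi=-2y/h$ and $w=\sqrt h\,Q(\xi)$. Primes now denote $\xi$-derivatives. Equations~\eqref{eq:ode} and~\eqref{eq:toda} become
\begin{gather}
Q''=\mathcal F(h,\xi,Q):=\frac{\sin(2\sqrt hQ)}{2\sqrt h}\cdot\frac{\sec^4(\sqrt hQ)-\e^{-h\xi}}h,\label{eq:Q}\\
(\ln P)''=-h^{-1}\e^{-h\xi}\sin^2(\sqrt hQ).\label{eq:PQ}
\end{gather}
The Taylor coefficients of $\mathcal F$ in $h$ are polynomials, odd in $Q$:
\[
\mathcal F=\xi Q+2Q^3+h\big(Q^5-\tfrac23\xi Q^3-\tfrac12\xi^2Q\big)+\cdots .
\]
By Appendix~\ref{a:apriori},
\begin{equation}\label{eq:Qap}
Q=O(\e^{-c\xi})\quad(\xi\ge0),\qquad Q^2=|\xi|/2+O(1+h\xi^2)\quad(-1/h\le\xi\le0).
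\end{equation}
By~\eqref{eq:Q}, the derivatives of $Q$ also decay exponentially for $\xi\ge0$ and are polynomially bounded for $-1/h\le\xi\le0$, uniformly in $n$. Every subsequential limit of $Q$ solves the boundary value problem that defines $q$. Hence $Q\to q$ locally uniformly.

\emph{A barrier.} Let $L_0=-\partial_\xi^2+\xi+6q^2$. Given $p\ge1$ and $m\ge0$, let $\Psi_0$ be smooth and positive, equal to $|\xi|^p$ for $\xi\le-1$ and to $\xi^{-m}$ for $\xi\ge1$. For large $|\xi|$ we have $L_0\Psi_0\ge|\xi|\Psi_0/2$. Also $L_0q=4q^3>0$ everywhere. So for a large constant $A$, the function $\Psi=\Psi_0+Aq$ satisfies
\begin{equation}\label{eq:barrier}
\Psi\asymp(1+\xi_-)^p(1+\xi_+)^{-m},\qquad L_0\Psi\ge c(1+|\xi|)\Psi .
\end{equation}
We use the maximum principle in the following form, obtained by maximizing $\pm D/\Psi$. Let $L=-\partial^2+V$ satisfy $L\Psi>0$ on an interval. If $|LD|\le CL\Psi$ there and $|D|\le C\Psi$ at the ends, then $|D|\le C\Psi$ throughout.

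It follows that $L_0$ is a bijection of $\mathcal S$. For existence, solve Dirichlet problems on growing intervals, bound the solutions by multiples of $\Psi$, and pass to a limit. The equation then controls the derivatives. For uniqueness, choose $\Psi$ with $D/\Psi\to0$ at both ends.

Substituting $q+\sum_{j\ge1}h^jq_j$ into~\eqref{eq:Q} gives equations $L_0q_j=g_j$. Here $g_j$ is a polynomial in $\xi,q,q_1,\dots,q_{j-1}$ with no term in $\xi$ alone. This defines $q_j\in\mathcal S$ recursively.

\emph{Remainder estimates.} Fix $k$, and put $\tilde Q=q+\sum_{j=1}^kh^jq_j$ and $D=Q-\tilde Q$. Choose $0<\gamma\le1/4$ so small that $\tilde Q-q=O(\sqrt h)$ on $\mathcal I=[-h^{-\gamma},h^{-\gamma}]$. On $\mathcal I$,
\[
-D''+VD=\tilde Q''-\mathcal F(h,\xi,\tilde Q),\qquad V=\xi+2(Q^2+Q\tilde Q+\tilde Q^2)+O\big(h(1+\xi^2)\big),
\]
where $V$ is the mean of $\mathcal F_Q$ between $\tilde Q$ and $Q$. By Taylor's theorem, the right side of the equation is $O(h^{k+1}\Psi)$ for a suitable $p$ and every $m$.

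By~\eqref{eq:Qap}, $V-\xi-6q^2$ is bounded on $\mathcal I$. It also tends to $0$ locally uniformly, so it is $o(1+|\xi|)$ uniformly on $\mathcal I$. By~\eqref{eq:barrier}, $(-\partial^2+V)\Psi\ge c\Psi$ for large $n$.

At the left end of $\mathcal I$ we have $D=O(|\xi|^{1/2})$. This is $O(h^{k+1}\Psi)$ once $p\ge1+(k+1)/\gamma$. At the right end and beyond it, the same bound holds by rapid decay. The maximum principle gives
\[
D=O(h^{k+1}\Psi)\qquad(\xi\ge-h^{-\gamma}).
\]
On $\mathcal I$, the equation for $D$ bounds $D''$, interpolation on unit intervals bounds $D'$, and differentiating the equation bounds the higher derivatives. Beyond $\mathcal I$ we again use rapid decay. So each derivative of $D$ obeys the same estimate, with a larger $p$.

Insert this into~\eqref{eq:PQ} and integrate twice from $\xi=+\infty$, where $\ln P$ and its derivative vanish. We obtain the asserted expansion with $\xi$ in place of $\sigma$, with leading term $\ln F(\xi)$ and coefficients in $\mathcal S$.

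For $|\sigma|\le h^{-\gamma}/2$, substitute $\xi=-\frac2h\ln(1-h\sigma/2)=\sigma+h\sigma^2/4+\cdots$ and expand again by Taylor's theorem. For $\sigma\ge h^{-\gamma}/2$ we have $\xi\ge\sigma$, and for $t\ge1$ each $\sigma$-derivative costs at most a fixed power of $1/h$. All terms are then negligible by rapid decay. Enlarging $p$ excludes $\sigma<-h^{-\gamma}/2$.

\emph{The first coefficient.} Let $u=F'/F$, so that $u'=-q^2$ and $u=q'^2-\xi q^2-q^4$. Direct substitution shows that
\[
q_1=\tfrac1{10}(\xi q-\xi^2q')-\tfrac1{30}q^3-\tfrac15uq' .
\]
The coefficient of $h$ in~\eqref{eq:PQ} is $-2qq_1+\xi q^2+q^4/3$. This is the second derivative of
\[
-\tfrac1{10}(\xi^2u+u^2-q^2)=-\frac{\xi^2F'+F''}{10F}.
\]
The change from $\xi$ to $\sigma$ adds $\sigma^2u/4$, which gives $H_1$.

\section{Proof of Theorem~\ref{th:exp}}\label{a:exp}
By passing to subsequences we may assume that $\alpha$ converges. In this range $\mu_0=\frac12\erfc(x)(1+O(\e^{-cn^2}))$. Take $t=2x=n\sech\alpha$ in~\eqref{eq:exact}:
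\begin{equation}\label{eq:rel}
1-\frac{\mu(B(r))}{\frac12\erfc(x)}=\int_{\mathbb R}\frac{\e^{-\nu^2/4}\big(1-P(t+\ii\nu)\big)}{t+\ii\nu}\dd\nu\bigg/\int_{\mathbb R}\frac{\e^{-\nu^2/4}}{t+\ii\nu}\dd\nu .
\end{equation}
By~\eqref{eq:PQ}, $P(t)\le1$. The bound~\eqref{eq:far} uses only Lemma~\ref{le:char}, so the range $|\nu|\ge A\sqrt n$ contributes $O(\e^{-cA^2n})$. This is negligible for a large constant $A$.

For the remaining range we use the Borodin--Okounkov formula~\cite{BO}, as was done on the imaginary axis in~\cite{CJL}. It states that
\[
P(z)=\det(I-\mathcal K)_{\ell^2(\{n,n+1,\dots\})},\qquad\mathcal K_{ij}=\sum_{l\ge1}J_{i+l}(z)J_{j+l}(z),
\]
where $J_m$ is the Bessel function. Thus
\[
\tr\mathcal K=\sum_{l\ge1}lJ_{n+l}(z)^2,\qquad\|\mathcal K\|_1\le\sum_{l\ge1}l\,|J_{n+l}(z)|^2 .
\]

Let $m\ge n$. The positive zeros $j_{m,k}$ of $J_m$ exceed $m$, and $\sum_kj_{m,k}^{-2}=1/(4m+4)$. The product formula for $J_m$ therefore gives
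\[
|J_m(t+\ii\nu)|\le J_m(t)\,\e^{Cm\nu^2/n^2}.
\]
Also $0<J_{m+1}(t)\le(t/n)J_m(t)$, because $J_{m+1}'(t)=J_m(t)-\frac{m+1}tJ_{m+1}(t)$ is positive for $t<m+1$. Hence, for $|\nu|\le A\sqrt n$, the terms $l|J_{n+l}(t+\ii\nu)|^2/J_n(t)^2$ are dominated by a fixed summable sequence. In particular,
\[
1-P(t+\ii\nu)=\tr\mathcal K+O(J_n(t)^4).
\]

Debye's formula~\cite[Eq.~(10.19.3)]{DLMF} gives
\[
J_n(t)^2\sim\frac{\e^{-2n(\alpha-\tanh\alpha)}}{2\pi n\tanh\alpha},\qquad\frac{J_{n+l}(t+z)}{J_n(t)}\to\e^{-l\alpha+z\sinh\alpha}
\]
for fixed $l$ and real $z$. The bound above makes the ratio locally bounded in $z\in\mathbb C$, so by Vitali's theorem the limit holds for complex $z$. Dominated convergence now shows that~\eqref{eq:rel} is asymptotic to
\[
J_n(t)^2\sum_{l\ge1}l\e^{-2l\alpha}\cdot\frac1{2\sqrt\pi}\int_{\mathbb R}\e^{-\nu^2/4+2\ii\nu\sinh\alpha}\dd\nu=\frac{J_n(t)^2\,\e^{-4\sinh^2\alpha}}{4\sinh^2\alpha},
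\]
which is the assertion.

\end{document}
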